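# Unbiased Estimation of Divergences and General Functionals with a Random Number of Samples

Claude

*Autonomous unpublished manuscript*

**Abstract.** The KL divergence, mutual information and the Wasserstein distance have no unbiased estimator with a fixed sample size. We determine what becomes possible when the sample size is random. For an arbitrary statistical model, we characterize the functionals that have an unbiased estimator, one that is bounded below, and one with finite variance. Every lower semicontinuous divergence has an unbiased estimator with finite expected sample size, which answers the question of black-box proper losses on continuous domains. For KL divergence and mutual information, every unbiased estimator has infinite moments of all orders above one at some distribution. For the transport costs $W_1$ and $W_2^2$ on $[0,1]^d$, we find the exact threshold between the moments of the output and those of the sample size. Finite variance and finite expected sample size are each attainable, but in no dimension are they attainable together.

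## 1. Introduction

Unbiased estimation from a fixed number of samples is well understood: the target must be a polynomial in the unknown distribution (Halmos, 1946). This covers moments and the squared maximum mean discrepancy. However, it excludes entropy and mutual information (Paninski, 2003) and the Wasserstein distance (Bińkowski et al., 2018).

This paper lets the estimator decide how many samples to draw. Given a family $\mathcal P$ of distributions and a functional $\Phi$, we seek an output $W$, computed from a random finite number $N$ of samples, such that

$$\mathbf E_\mu[W]=\Phi(\mu)\qquad\text{for all }\mu\in\mathcal P. \tag{1}$$

Two examples show where exactness matters.

**Example 1 (Generative Models).** A model $P$ and a target $Q$ can both be sampled, but neither density is available. A loss computed from the samples is *black-box proper* if its expectation is minimized at $P=Q$. An unbiased estimator of a divergence $D(P,Q)$ is such a loss. The empirical Wasserstein distance is not, and minimizing it can lead to the wrong model (Bellemare et al., 2017).

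**Example 2 (Mutual Information).** A representation is scored by its mutual information with a label. Averaging unbiased scores over independent evaluations converges to the true value, whereas a bias survives any amount of averaging.

Frongillo, Kimpara and Waggoner (2022) introduced the setting of Example 1 and showed that a Poisson sample size implements the KL divergence on a discrete domain. They left continuous domains and the analysis of variance for further work. The usual debiasing method does not answer the existence question, because it needs approximations with a controlled convergence rate. For information measures, no universal rate exists (Antos & Kontoyiannis, 2001).

Our starting point is an idea from multi-objective reinforcement learning. To optimize a concave function of $M$ expected returns, Bai, Agarwal and Aggarwal (2021) substitute batch averages for the returns. They control the resulting bias through Lipschitz continuity and the $\sqrt{M/n}$ error of a batch of size $n$. A divergence is a function of infinitely many expectations, namely the supremum of its variational lower bounds. We let $M$ grow with $n$ and apply the bias bound twice, once to the population and once inside the observed batch. The second application makes successive corrections almost nonnegative, so they can be summed without any convergence rate.

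The paper makes the following contributions.

- For every model, we give necessary and sufficient conditions for (1) with an output that is integrable, bounded below, or of finite variance (Theorem 1).
- For every functional whose best convergence exponent is below $1/2$, we show that this exponent is the exact threshold for $s(1-1/p)$ when $\mathbf E|W|^p$ and $\mathbf E N^s$, $s\le1$, must both be finite (Theorem 2).
- We construct unbiased estimators of all $f$-divergences and of mutual information, with no assumption on the distributions. We prove that their heavy right tail is unavoidable (Theorem 3).
- For the transport cost of order $r\in\{1,2\}$ in dimension $d$, we prove that the threshold is $\min(r/d,1/2)$ for all $p>1$ and $s>0$ (Theorem 4).

## 2. Related Work

| Works | Target | Sample size | Result |
|---|---|---|---|
| Halmos (1946) | General | Fixed | Polynomials only |
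| Keane & O'Brien (1994); Jacob & Thiery (2015); Paes Leme & Schneider (2022) | Functions of finitely many means | Random | Existence of binary or nonnegative outputs |
| Rhee & Glynn (2015) | General | Random | Sufficient conditions on a rate |
| Frongillo et al. (2022) | Mainly discrete divergences | Fixed or random | Polynomials; power series by Poisson sampling |
| **This work** | General | Random | Characterizations and moment thresholds |

*Table 1: The closest results on unbiased estimation.*

**Debiasing by Randomization:** Sampling a random part of a telescoping sum is due to Rychlik (1990), McLeish (2011) and Rhee and Glynn (2015), among others. Our existence proofs in Theorems 1(c), 2(i) and 4(i) combine this device with the median trick. The new content there is that the conditions are also necessary. Algorithm 1 borrows from Nacu and Peres (2005), who average over subsamples and add a summable slack to simulate functions of one coin. The proof of Theorem 2(ii) uses the multilevel allocation of Giles (2008).

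**Information Measures:** Random sample sizes give unbiased estimators of discrete entropy (Montgomery-Smith & Schürmann, 2014). Aznag et al. (2026) study unbiased estimation of mutual informations on finite alphabets for peer prediction. Donoho (1988) showed that lower semicontinuous functionals admit one-sided inference. McAllester and Stratos (2020) and Pichler et al. (2020) give finite-sample limits on confidence bounds for mutual information. Theorem 1 makes the link between confidence bounds and unbiasedness exact. Its part (a) is a statistical analogue of Sierpiński's (1921) description of absolutely convergent series of continuous functions.

**Lower Bounds:** Niles-Weed and Rigollet (2022) prove minimax lower bounds for Wasserstein estimation with a fixed sample size. We use moment matching in the manner of Lepski et al. (1999). Hirano and Porter (2012) show that non-differentiability obstructs locally unbiased estimation, and Appendix F.3 proves a related statement for unbounded stopping times. Baire category arguments appear in testing in Dembo and Peres (1994).

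## 3. Formulation

Let $\mathcal P$ be any family of probability measures on a measurable space, and let $\Phi:\mathcal P\to(-\infty,\infty]$. We observe $X_1,X_2,\dots$ i.i.d. from $\mu\in\mathcal P$ and an independent random seed $U$. A *statistic of $n$ observations* is a real measurable function of $(U,X_1,\dots,X_n)$.

An *estimator* consists of a stopping time $N\ge1$ and a real output $W$. We require that $N$ is almost surely finite under every $\mu\in\mathcal P$, and that $W\mathbf 1\{N\le n\}$ is a statistic of $n$ observations for each $n$. The estimator is *unbiased* if $\mathbf E_\mu W$ is defined and (1) holds. It is a *$(p,s)$-estimator* if it is unbiased and

$$\mathbf E_\mu|W|^p<\infty,\qquad \mathbf E_\mu N^s<\infty\qquad\text{for each }\mu\in\mathcal P. \tag{2}$$

**Remark 1.** The moments in (2) need not be bounded uniformly in $\mu$. Our lower bounds therefore produce a single distribution at which a moment is infinite.

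For a divergence, an observation is a pair $(Y,Y')\sim P\otimes Q$. This also covers procedures that query $P$ and $Q$ in an adaptive order. Write $D_\varphi(P\Vert Q)$ for the $f$-divergence with convex generator $\varphi:(0,\infty)\to\mathbb R$, where $\varphi(1)=0$. The transport cost is

$$\mathrm{OT}_r(P,Q)=\inf\{\mathbf E\Vert Y-Y'\Vert^r: Y\sim P,\ Y'\sim Q\},$$

with the infimum over couplings. Thus $\mathrm{OT}_1$ is the Wasserstein-1 distance and $\mathrm{OT}_2$ is the squared Wasserstein-2 distance.

The construction in Section 4 uses one assumption. Theorem 1(b) will show that it is necessary for an output bounded below.

**Assumption 1.** $\Phi\ge0$, and there are bounded statistics $h_1,h_2,\dots$, each of finitely many observations, such that $\Phi(\mu)=\sup_m J_m(\mu)$ with $J_m(\mu)=\mathbf E_\mu h_m$.

**Lemma 1.** *On a separable metric space, every functional $\Phi:\mathcal P\to[0,\infty]$ that is lower semicontinuous for weak convergence satisfies Assumption 1.*

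**Remark 2.** On a Polish space, $f$-divergences, mutual information and $\mathrm{OT}_r$ are nonnegative and weakly lower semicontinuous (see Polyanskiy & Wu, 2025; Villani, 2009).

## 4. Plug-in Method for Unbiased Estimation

We first describe the estimator and then bound its bias terms. The last subsection gives two tools for studying moments. All lemmas are proved in Appendix B.

### 4.1 Proposed Estimator

Define the scalarization

$$f_M(x)=\max(0,x_1,\dots,x_M).$$

Under Assumption 1, $f_M(J(\mu))$ increases to $\Phi(\mu)$, possibly very slowly.

Choose nondecreasing sequences $b_M\ge1$ and $k_M\ge1$ such that $h_1,\dots,h_M$ are bounded by $b_M$ in absolute value and use at most $k_M$ observations. For $\eta>0$, set

$$n_M=\left\lceil 4^{M+1}Mb_M^2/\eta^2\right\rceil,\qquad \pi_M\propto\frac{2^{-M}}{k_Mn_M},\qquad \sum_{M\ge1}\pi_M=1. \tag{3}$$

> **Algorithm 1: Debiased Plug-in Estimator**
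>
> 1. Draw the number of objectives $M$ from $\pi$.
> 2. Draw $n_M$ independent blocks of $k_M$ observations, each with a fresh seed. Let $V_i$ be the value of $(h_1,\dots,h_M)$ on block $i$.
> 3. Write $\bar V$ for the average of all $V_i$, and $\bar V_S$ for the average over $i\in S$. Compute
> $$\Delta_M=f_M(\bar V)-\binom{n_M}{n_{M-1}}^{-1}\sum_{|S|=n_{M-1}}f_{M-1}(\bar V_S),$$
> where the second term is $0$ if $M=1$.
> 4. Output $W=(\Delta_M+\eta2^{-M})/\pi_M-\eta$.

### 4.2 Bounding the Bias of the Plug-in Terms

The next lemma is the plug-in bound of Bai et al. (2021), adapted to $f_M$ and to finite populations.

**Lemma 2.** *Let $\bar V$ be the average of $n$ vectors in $[-b,b]^M$. Suppose they are either i.i.d. with mean $J$, or drawn without replacement from a finite list with average $J$. Then*

$$\mathbf E|f_M(\bar V)-f_M(J)|\le b\sqrt{M/n}.$$

The i.i.d. case identifies the limit of the telescoping sum. The finite-population case gives $\Delta_M\ge-\eta2^{-M}$ on every data set. Together they yield the following.

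**Lemma 3.** *Under Assumption 1, Algorithm 1 is unbiased, including where $\Phi=\infty$. It satisfies $W\ge-\eta$, and its sample size is independent of the data and has finite mean.*

**Remark 3.** The slack $\eta$ cannot be removed for a divergence. If $W\ge0$, then $W=0$ almost surely under $Q\otimes Q$. Each event $\{N\le n,W>0\}$ is then also null under $P\otimes Q$ for every $P\ll Q$.

### 4.3 Properties of General Estimators

The first tool is a form of the single-term estimator of Rhee and Glynn (2015).

**Lemma 4.** *Let $S_0=0$, and let $S_1,S_2,\dots$ be bounded outputs of estimators. Let $p>1$, and suppose $\Vert S_l-\Phi(\mu)\Vert_p=O(2^{-\beta l})$ for each $\mu$. Draw $l\ge1$ with probability $\pi_l\propto2^{-\sigma l}$, where $0<\sigma(1-1/p)<\beta$. Then $(S_l-S_{l-1})/\pi_l$ is unbiased and has a finite $p$-th moment under every $\mu$.*

The second tool turns pointwise finiteness into a uniform bound on part of the model.

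**Lemma 5.** *Let $\mu_\theta\in\mathcal P$ be indexed by a product $\prod_{j\ge1}\Theta_j$ of nonempty sets. Suppose $\mathrm{TV}(\mu_\theta,\mu_{\theta'})\le2^{1-j}$ whenever $\theta$ and $\theta'$ agree in their first $j$ coordinates. Let $G\ge0$ be a measurable function of $(N,W)$ with $\mathbf E_\theta G<\infty$ for every $\theta$. Then, for some $j$, the coordinates other than $j$ can be fixed so that $\sup_{\theta_j\in\Theta_j}\mathbf E_\theta G<\infty$.*

## 5. Main Result

### 5.1 Existence in an Arbitrary Model

In the next theorem, $T_n$, $L_n$ and $R_n$ denote statistics of $n$ observations. The proof is in Appendix C.

**Theorem 1.** *Let $\mathcal P$ be any family of distributions.*

*(a) A real-valued $\Phi$ has an unbiased estimator if and only if there are bounded $T_n$ such that, for every $\mu$,*
$$\mathbf E_\mu T_n\to\Phi(\mu)\quad\text{and}\quad\sum_n|\mathbf E_\mu T_{n+1}-\mathbf E_\mu T_n|<\infty.$$

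*(b) A functional $\Phi$ with values in $[0,\infty]$ has an unbiased estimator bounded below by a constant if and only if there are $L_n$ such that*
$$\sup_\mu\Pr\nolimits_\mu(L_n>\Phi(\mu))\to0\quad\text{and}\quad\Pr\nolimits_\mu(L_n>c)\to1\ \text{ whenever }c<\Phi(\mu).$$
*Both conditions are equivalent to Assumption 1.*

*(c) Let $p>1$. A real-valued $\Phi$ has an unbiased estimator with $\mathbf E_\mu|W|^p<\infty$ for every $\mu$ if and only if there are $L_n\le R_n$ such that, for every $\mu$,*
$$R_n-L_n\to0\text{ in probability}\quad\text{and}\quad\Pr\nolimits_\mu(L_n\le\Phi(\mu)\le R_n)\to1.$$
*In that case, one unbiased estimator has finite moments of all orders.*

*In (a) and (b), $N$ can be chosen independent of the data and with finite mean.*

**Remark 4.** Condition (a) involves only expectations. Any sequence of bounded statistics whose bias vanishes monotonically can be debiased, with no variance bound, coupling or rate.

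### 5.2 Moments of the Output and of the Sample Size

For real-valued $\Phi$, define the *convergence exponent* $\alpha^*(\Phi)$ as the supremum of all $\beta>0$ for which some statistics $T_n$ satisfy

$$n^\beta(T_n-\Phi(\mu))\to0\quad\text{in probability under every }\mu.$$

Set $\alpha^*=0$ if there is no such $\beta$. The next theorem is proved in Appendix D.

**Theorem 2.** *Let $p>1$, $s>0$ and $\alpha=s(1-1/p)$.*

*(i) If $\alpha<\alpha^*(\Phi)$, then a $(p,s)$-estimator exists.*

*(ii) If $s\le1$ and a $(p,s)$-estimator exists, then $\alpha^*(\Phi)\ge\min(\alpha,1/2)$.*

*Hence, if $\alpha^*(\Phi)<1/2$ and $s\le1$, a $(p,s)$-estimator exists when $\alpha<\alpha^*(\Phi)$ and does not exist when $\alpha>\alpha^*(\Phi)$.*

## 6. Application to Divergences

### 6.1 Information Measures

**Theorem 3.** *(i) On a Polish space, let $\Phi$ be mutual information or any nonnegative weakly lower semicontinuous divergence. For each $\eta>0$, it has an estimator that is unbiased for all distributions, with $W\ge-\eta$ and $\mathbf EN<\infty$.*

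*(ii) Suppose $\varphi(1/2)+\varphi(3/2)>0$. Let $\psi:[0,\infty)\to[0,\infty)$ be nondecreasing with $\psi(t)/t\to\infty$. Suppose an estimator is unbiased for $D_\varphi(P\Vert\mathrm{Unif}[0,1])$ whenever $P$ has a density with values in $[1/2,3/2]$. Then $\mathbf E\psi(W_+)=\infty$ for one such $P$.*

*The same conclusion holds for the mutual information between a uniform binary label and a feature in $[0,1]$ whose conditional densities take values in $[1/2,3/2]$.*

Part (i) follows from Lemmas 1 and 3 and Remark 2. It shows that every such divergence is the expectation of a black-box loss.

Part (ii) is proved in Appendix E. It covers KL, total variation, squared Hellinger, Jensen–Shannon and $\chi^2$, and places no moment restriction on $N$. Taking $\psi(t)=t\log(1+t)$ gives one distribution at which every moment above the first is infinite.

**Remark 5.** By Theorem 1(c), these functionals have no shrinking confidence intervals, even if the coverage may tend to one at a speed that depends on the distribution.

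### 6.2 Transport Costs

**Theorem 4.** *Let $r\in\{1,2\}$ and $d\ge1$, and consider $\mathrm{OT}_r$ over all pairs of distributions on $[0,1]^d$. Let $p>1$, $s>0$ and $\alpha=s(1-1/p)$.*

*(i) If $\alpha<\min(r/d,1/2)$, a $(p,s)$-estimator exists.*

*(ii) If $\alpha>r/d$ or $\alpha\ge1/2$, none exists.*

*In particular, in no dimension is there an unbiased estimator with both finite variance and finite expected sample size.*

The proof is in Appendix F. For $d\le2r$, the theorem decides every pair $(p,s)$. For $d>2r$, finite variance permits moments of $N$ of order below $2r/d$ and none above. Likewise, finite expected sample size permits moments of $W$ of order below $d/(d-r)$ and none above.

## 7. Conclusion

We characterized unbiased estimation with a random sample size in arbitrary models. A plug-in estimator with a growing number of objectives shows that all standard divergences can be estimated without bias on continuous domains. The lower bounds show what this must cost in moments.

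The results have three limitations. First, Theorem 4 does not decide the boundary $\alpha=r/d$ when $d>2r$. Second, the general converse in Theorem 2 is sharp only for $s\le1$ and $\alpha^*<1/2$. Third, Algorithm 1 is an existence construction, and we make no claim about its running time. It would be useful to characterize the root-$n$ estimable functionals that have a $(2,1)$-estimator.

## Appendix A. Symbol Summary

| Symbol | Meaning | Reference |
|---|---|---|
| $\mathcal P,\Phi$ | Model and target functional | Section 3 |
| $N,W$ | Sample size and output | Section 3 |
| $h_m,J_m$ | Bounded statistics and their means | Assumption 1 |
| $f_M$ | Scalarization of $M$ objectives | Section 4.1 |
| $\alpha,\alpha^*$ | $s(1-1/p)$ and the convergence exponent | Section 5.2 |
| $W_+,W_-$ | Positive and negative parts of $W$ | Theorem 3 |

Constants in $O(\cdot)$ may depend on $\mu$. Repeated runs of a procedure use fresh observations and seeds.

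## Appendix B. Proofs for the Lemmas

### B.1 Proof for Lemma 1

On a separable metric space, the weak topology is generated by the maps $\mu\mapsto\int g_i\,d\mu$ for a countable family of continuous functions $g_i$ with values in $[0,1]$ (Parthasarathy, 1967, Section II.6). Let $v_k(\mu)\in\mathbb R^k$ list the first $k$ integrals.

Take $a\in\mathbb Q^k$ and rationals $\rho>0$ and $c\ge0$. Call $(k,a,\rho,c)$ admissible if $\Phi(\mu)\ge c$ whenever $\Vert v_k(\mu)-a\Vert<\rho$. For each admissible tuple, put

$$J(\mu)=c\left(1-\Vert v_k(\mu)-a\Vert^2/\rho^2\right).$$

This is the mean of a bounded statistic of two observations, because

$$\Vert v_k(\mu)-a\Vert^2=\mathbf E\sum_{i\le k}(g_i(X_1)-a_i)(g_i(X_2)-a_i).$$

Inside the ball we have $J\le c\le\Phi$, and outside it $J\le0\le\Phi$.

Now fix $\mu$ and a rational $c$ with $0\le c<\Phi(\mu)$. By lower semicontinuity, there are $k$ and a rational $\rho$ such that $\Phi(\mu')>c$ whenever $\Vert v_k(\mu')-v_k(\mu)\Vert<2\rho$. Every rational $a$ within $\rho$ of $v_k(\mu)$ is then admissible, and $J(\mu)\to c$ as $a\to v_k(\mu)$. If $\Phi(\mu)=0$, use $c=0$. Thus $\Phi$ is the supremum of these countably many functions. ∎

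### B.2 Proof for Lemma 2

Each coordinate of $\bar V$ has mean $J_m$ and variance at most $b^2/n$. This also holds without replacement, since distinct draws then have nonpositive covariance. The function $f_M$ is 1-Lipschitz in the Euclidean norm, so the left side is at most $(\mathbf E\Vert\bar V-J\Vert^2)^{1/2}\le b\sqrt{M/n}$. ∎

### B.3 Proof for Lemma 3

By (3), $b_M\sqrt{M/n_M}\le\eta2^{-M-1}$, and $n_M$ is nondecreasing.

Fix $M\ge2$ and the observed list $V_1,\dots,V_{n_M}$. A uniform subset of size $n_{M-1}$ is a sample without replacement from this list. Lemma 2, applied to the first $M-1$ coordinates, gives

$$\Delta_M\ge f_M(\bar V)-f_{M-1}(\bar V)-\eta2^{-M}\ge-\eta2^{-M}.$$

Also $\Delta_1\ge0$. Hence $W+\eta\ge0$.

Let $t_M=\mathbf Ef_M(\bar V)$ at level $M$, and let $t_0=0$. Each fixed subset consists of i.i.d. blocks, so $\mathbf E\Delta_M=t_M-t_{M-1}$. By Lemma 2, $|t_M-f_M(J)|\le\eta2^{-M-1}$, and therefore $t_M\to\Phi(\mu)$. Tonelli's theorem gives

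$$\mathbf E[W+\eta]=\sum_{M\ge1}(t_M-t_{M-1}+\eta2^{-M})=\Phi(\mu)+\eta.$$

Finally, $\mathbf EN=\sum_M\pi_Mk_Mn_M<\infty$ by (3). ∎

### B.4 Proof for Lemma 4

The $p$-th moment equals

$$\sum_l\pi_l^{1-p}\Vert S_l-S_{l-1}\Vert_p^p=\sum_lO\big(2^{l(\sigma(p-1)-\beta p)}\big)<\infty.$$

By Fubini's theorem, the mean is $\sum_l\mathbf E(S_l-S_{l-1})=\lim_l\mathbf ES_l=\Phi(\mu)$. ∎

### B.5 Proof for Lemma 5

Give the product the complete metric $2^{-j}$, where $j$ is the first coordinate of disagreement. The function

$$\theta\mapsto\mathbf E_\theta[\min(G,n)\mathbf 1\{N\le n\}]$$

is continuous, since it changes by at most $n^2\,\mathrm{TV}(\mu_\theta,\mu_{\theta'})$. Its supremum over $n$ is $\mathbf E_\theta G$.

The sets $\{\theta:\mathbf E_\theta G\le C\}$, $C\in\mathbb N$, are therefore closed, and they cover the space. By Baire's theorem, one of them contains a ball. A ball restricts only finitely many coordinates, so any later coordinate serves as $j$. ∎

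## Appendix C. Proof for Theorem 1

### C.1 Part (b)

Lemma 3 shows that Assumption 1 gives an unbiased estimator bounded below. Conversely, suppose $W\ge-b$ is unbiased. The bounded statistics $\min(W+b,n)\mathbf 1\{N\le n\}-b$ have means increasing to $\Phi$, so Assumption 1 holds.

Next, suppose Assumption 1 holds. Average $\lceil M^5b_M^2\rceil$ blocks. By Lemma 2 and Markov's inequality, $|f_M(\bar V)-f_M(J)|\le1/M$ with probability at least $1-1/M$. On that event,

$$f_M(J)-2/M\le f_M(\bar V)-1/M\le\Phi(\mu).$$

Let $L_n=f_M(\bar V)-1/M$ for the largest $M$ that $n$ observations allow, and let $L_n=0$ if there is none. Since $M\to\infty$, both requirements on $L_n$ hold.

Finally, suppose such $L_n$ exist. Let $\delta_n=\sup_\mu\Pr_\mu(L_n>\Phi(\mu))$. For rational $c\ge0$, define

$$J_{n,c}(\mu)=c\big(\Pr\nolimits_\mu(L_n>c)-\delta_n\big).$$

If $c\le\Phi(\mu)$, then $J_{n,c}\le c\le\Phi(\mu)$. If $c>\Phi(\mu)$, then $J_{n,c}\le0$. Moreover, $J_{n,c}\to c$ for $c<\Phi(\mu)$, and $J_{n,0}=0$. Hence $\Phi=\sup_{n,c}J_{n,c}$, which is Assumption 1. ∎

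### C.2 Part (a)

Given an unbiased estimator, take

$$T_n=\big(\min(W_+,n)-\min(W_-,n)\big)\mathbf 1\{N\le n\}.$$

Its mean is a difference of two nondecreasing sequences with finite limits $\mathbf EW_+$ and $\mathbf EW_-$. The condition follows.

Conversely, put $T_0=0$ and $d_n=\mathbf E_\mu(T_n-T_{n-1})$. Then $\Phi=\Phi^+-\Phi^-$, where

$$\Phi^\pm=\sum_n(d_n)_\pm=\sup_{S\subset\mathbb N\text{ finite}}\Big(\pm\sum_{n\in S}d_n\Big).$$

Both functionals are finite and satisfy Assumption 1. Run Algorithm 1 for each and subtract the outputs. ∎

### C.3 Part (c)

*Necessity.* We may assume $p<2$. Run the estimator repeatedly, and let $\bar W_k$ be the average of the first $k$ outputs. The Marcinkiewicz–Zygmund strong law gives $k^{1-1/p}(\bar W_k-\Phi)\to0$ almost surely.

Let $k$ be the number of runs completed within $n$ observations. It tends to infinity almost surely. The intervals $\bar W_k\pm k^{-(1-1/p)}$, taken as $\{0\}$ while $k=0$, therefore shrink and eventually contain $\Phi(\mu)$ almost surely.

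*Sufficiency.* By Hoeffding's inequality, if each of $2n^2+1$ independent trials succeeds with probability at least $3/4$, then

$$\Pr(\text{a majority of the trials fail})\le e^{-n^2/4}. \tag{4}$$

Define $S_l$ as follows. At stages $n=l,l+1,\dots$, compute $2n^2+1$ independent copies of $[L_n,R_n]$. Let $\tilde L$ and $\tilde R$ be the medians of the left and right endpoints. Stop when $\tilde R-\tilde L\le2^{-l}$, and output $\tilde L$ clipped to $[-l,l]$.

Both $L_n$ and $R_n$ converge to $\Phi(\mu)$ in probability. By (4), the stopping condition at stage $n$ has probability tending to one, so the procedure stops almost surely.

Fix $\mu$. For all large $l$, we have $|\Phi(\mu)|\le l$, and the coverage is at least $3/4$ at every stage $n\ge l$. When a majority of the intervals contain $\Phi(\mu)$, so does $[\tilde L,\tilde R]$. Hence, for every $p>1$,

$$\Vert S_l-\Phi(\mu)\Vert_p\le2^{-l}+2l\Big(\sum_{n\ge l}e^{-n^2/4}\Big)^{1/p}=O(2^{-l}).$$

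Lemma 4 with $\beta=\sigma=1$ gives one estimator that works for all $p$. ∎

## Appendix D. Proof for Theorem 2

### D.1 From a Rate to an Unbiased Estimator

Choose $\beta>\alpha$ and statistics with $n^\beta(T_n-\Phi)\to0$ in probability. Let $S_l$ be the median of $2l^2+1$ independent copies of $T_{2^l}$, clipped to $[-l,l]$. By (4), for each $\mu$ and all large $l$,

$$\Vert S_l-\Phi(\mu)\Vert_p\le2^{-\beta l}+2le^{-l^2/(4p)}=O(2^{-\beta l}).$$

Choose $\sigma>s$ with $\sigma(1-1/p)<\beta$, and apply Lemma 4. Level $l$ uses $O(l^22^l)$ observations, so $\mathbf EN^s=\sum_lO(l^{2s}2^{(s-\sigma)l})<\infty$. ∎

### D.2 From an Unbiased Estimator to a Rate

After decreasing $s$ if necessary, assume $\alpha\le1/2$. Put $u=\min(p,2)$, so that $1-1/u\ge\alpha$. For $l\ge0$, define

$$W_l=W\mathbf 1\{2^{l-1}<N\le2^l\}.$$

A copy of $W_l$ is obtained by aborting a run after $2^l$ observations. Its cost is $\min(N,2^l)\le N^s2^{l(1-s)}$.

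Fix an integer $H$. For $0\le l\le H$, average $m_l=\lceil2^{H-l(1-s)}\rceil$ copies of $W_l$, and let $T$ be the sum of these averages. The expected total cost is $O((H+1)2^H)$.

Hölder's and Markov's inequalities give

$$\Vert W_l\Vert_u=O(2^{-ls(1/u-1/p)}),\qquad \mathbf E\big[|W|\mathbf 1\{N>2^H\}\big]=O(2^{-H\alpha}).$$

For independent centered variables and $1\le u\le2$, we have $\mathbf E|\sum Z_i|^u\le2\sum\mathbf E|Z_i|^u$ (von Bahr & Esseen, 1965). The average at level $l$ therefore has $L^u$ error at most $4m_l^{-(1-1/u)}\Vert W_l\Vert_u=O(2^{-e(l)})$, where

$$e(l)=(H-l(1-s))(1-1/u)+ls(1/u-1/p).$$

This function is affine in $l$, with $e(0)=H(1-1/u)\ge H\alpha$ and $e(H)=H\alpha$. Thus

$$\mathbf E|T-\Phi(\mu)|=O((H+1)2^{-H\alpha}).$$

Given $n$, take the largest $H$ with $(H+1)^22^H\le n$. Let $T_n=T$ if $T$ uses at most $n$ observations, and let $T_n=0$ otherwise. The second case has probability $O(1/(H+1))$, which tends to zero. Hence $n^\beta(T_n-\Phi)\to0$ in probability for every $\beta<\alpha$. ∎

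## Appendix E. Proof for Theorem 3(ii)

Let $I_j=(2^{-j},2^{1-j}]$. An element of $\Theta_j$ consists of an integer $K\ge1$ and numbers $t_1,\dots,t_K\in[-1/2,1/2]$. Split $I_j$ into $K$ equal cells. Let $g_\theta$ equal $t_c$ on the left half of cell $c$ and $-t_c$ on its right half.

For the divergence, $Y$ has density $1+g_\theta$. For mutual information, the label $A$ is uniform on $\{-1,1\}$, the feature $Y$ has conditional density $1+Ag_\theta$, and we take $\varphi(t)=t\log t$. In both cases the functional is a sum over $j$, and $I_j$ contributes

$$\frac{2^{-j}}{K}\sum_{c=1}^K\chi(t_c),\qquad\chi(t)=\frac{\varphi(1+t)+\varphi(1-t)}2.$$

Suppose $\mathbf E_\theta\psi(W_+)<\infty$ for every $\theta$. By Lemma 5, we can fix the density outside some $I_j$ so that $\mathbf E_\theta\psi(W_+)\le C$ for all choices inside $I_j$.

Let $\mathbf E_0$ refer to $g_\theta=0$ on $I_j$. Let $\mathbf E_K$ refer to the finite mixture in which $t_1,\dots,t_K$ are first drawn independently and uniformly from $\{-1/2,1/2\}$. Unbiasedness gives

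$$\mathbf E_KW-\mathbf E_0W=2^{-j}\chi(1/2)>0\qquad\text{for every }K. \tag{5}$$

Consider the first $n$ observations. On the set where no two $Y_i$ share a cell of $I_j$, each $t_c$ occurs in at most one factor of the joint density. The $t_c$ are independent and centered, so the mixture density equals the null density on this set. Its complement has probability at most $n^2/K$.

The two laws of $W$ are therefore within total variation $\Pr_0(N>n)+n^2/K$. Letting $K\to\infty$ and then $n\to\infty$ shows that the mixture law of $W$ converges to the null law in total variation.

The bound $\mathbf E_K\psi(W_+)\le C$ makes $W_+$ uniformly integrable, so $\mathbf E_KW_+\to\mathbf E_0W_+$. Truncating $W_-$ gives $\liminf_K\mathbf E_KW_-\ge\mathbf E_0W_-$. Hence $\limsup_K\mathbf E_KW\le\mathbf E_0W$, which contradicts (5). ∎

## Appendix F. Proof for Theorem 4

For $r\in\{1,2\}$ and empirical measures $P_n,Q_n$ on $[0,1]^d$,

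$$\mathbf E|\mathrm{OT}_r(P_n,Q_n)-\mathrm{OT}_r(P,Q)|\le C_d\,n^{-\min(r/d,1/2)}\log(1+n).$$

For $r=1$ this follows from Fournier and Guillin (2015, Theorem 1) and the triangle inequality. For $r=2$ it is due to Chizat et al. (2020, Theorem 2). Thus $\alpha^*\ge\min(r/d,1/2)$, and Theorem 2(i) proves part (i).

For part (ii), suppose that a $(p,s)$-estimator exists.

### F.1 Constructing the Hard Family

An element of $\Theta_j$ consists of an integer $k\ge1$ and numbers $t_1,\dots,t_K\in[-1/2,1/2]$, where $K=k^d$. Split the cube $[2^{-j},2^{1-j}]^d$ into $K$ cells of side $h=2^{-j}/k$. In each cell, place two points at the center $\pm(h/8)e_1$.

The measure $Q$ gives each of these points mass $2^{-j}/(2K)$. The measure $P$ gives the two points of cell $c$ masses $(1\pm t_c)2^{-j}/(2K)$. Summing over $j\ge1$ gives two probability measures.

The points of a pair are at distance $h/4$, and each is at distance at least $3h/8$ from the boundary of its cell. Every coupling must move the excess mass $|t_c|2^{-j}/(2K)$ away from the heavier point, over a distance of at least $h/4$. Moving it within the pair attains this bound. Hence $\mathrm{OT}_r$ is the sum of these costs over all cells.

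Apply Lemma 5 to $G=|W|^p+N^s$, and fix all cubes except the resulting cube $j$. For all $k$ and $t$ in that cube,

$$\mathbf EW=w_0+\kappa K^{-r/d}\cdot\frac1K\sum_{c=1}^K|t_c|,\qquad\mathbf E|W|^p\le C,\qquad\mathbf EN^s\le C. \tag{6}$$

Here $w_0$, $C$ and $\kappa=2^{-j-1}(2^{-j}/4)^r$ are constants. Hölder's inequality gives

$$\mathbf E\big[|W|N^\alpha\big]\le C. \tag{7}$$

### F.2 The Case $\alpha>r/d$

Fix an integer $q\ge1$. Consider the point $-1/2$ together with $q+1$ distinct points of $(0,1/2]$. No polynomial of degree at most $q$ agrees with $|t|$ on this set, since the positive points force it to equal $t$.

Some signed measure on this set therefore annihilates all such polynomials but not $|t|$. Normalizing its positive and negative parts gives probability measures $\nu,\nu'$ with equal moments up to order $q$ and

$$\int|t|\,d\nu-\int|t|\,d\nu'=a_q>0.$$

Draw the $t_c$ independently from $\nu$, or independently from $\nu'$. The likelihood of $n$ observations is a product of polynomials in the separate $t_c$. The degree in $t_c$ is the number of $Y_i$ in cell $c$. The two mixtures thus agree on all samples in which each of the $K$ cells contains at most $q$ of the $Y_i$.

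Each cell has probability at most $1/K$, so the total variation between the mixtures is at most $\tau=K(n/K)^{q+1}$.

Split $W$ according to whether $N\le n$. Bound the first part by a maximal coupling and Hölder's inequality, and the second by (7). With (6), this gives

$$\kappa a_qK^{-r/d}\le2C^{1/p}\tau^{1-1/p}+2Cn^{-\alpha}. \tag{8}$$

Choose $\gamma<1$ with $\gamma\alpha>r/d$, and let $n=\lfloor K^\gamma\rfloor$. Choose $q$ so large that

$$\big((1-\gamma)(q+1)-1\big)(1-1/p)>r/d.$$

As $K\to\infty$, the right side of (8) is $o(K^{-r/d})$, a contradiction.

### F.3 The Case $\alpha\ge1/2$

Take $k=1$ and write $t_1=\tanh u$ with $|u|\le1/2$. Then $\mathbf E_uW=w_0+\kappa|\tanh u|$. We show that (7) is incompatible with the kink at $u=0$.

Let $\xi_i=\pm1$ if $Y_i$ is the corresponding point of the free pair, and $\xi_i=0$ otherwise. For $n$ observations, put $x=\sum\xi_i$ and $m=\sum|\xi_i|$. The likelihood ratio against $u=0$ is $\Lambda(u)=e^{ux}/\cosh^mu$. Since $1\le\cosh u\le e^{u^2/2}$,

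$$e^{ux-nu^2/2}\le\Lambda(u)\le e^{ux}. \tag{9}$$

For $l\ge0$, let $W_l=W\mathbf 1\{4^{l-1}<N\le4^l\}$, which is a statistic of $n=4^l$ observations. By (7), $\sum_l2^l\mathbf E_u|W_l|\le2C$. Therefore

$$\mathbf E_u|W_l|\le2C2^{-l}\quad\text{for all }|u|\le1/2,\qquad c_l:=2^l\mathbf E_0|W_l|\to0. \tag{10}$$

For $i\ge2$, put $\delta=2^{-i}$ and

$$D_{i,l}=2^i\big(\mathbf E_\delta W_l+\mathbf E_{-\delta}W_l-2\mathbf E_0W_l\big).$$

Unbiasedness gives

$$\sum_{l\ge0}D_{i,l}=\frac{2\kappa\tanh\delta}{\delta}\longrightarrow2\kappa\qquad(i\to\infty). \tag{11}$$

We bound the terms in three ways.

- **Levels $l\ge i$.** Equation (10) gives $|D_{i,l}|\le8C2^{i-l}$.

- **Levels $l<i$.** Put $v=2^{-l-1}$, so that $\delta\le v\le1/2$ and $nv^2=1/4$. The power series of $\cosh$ gives $\cosh(\delta x)-1\le(\delta/v)^2(\cosh(vx)-1)$. With (9),
$$\begin{aligned}|\Lambda(\delta)+\Lambda(-\delta)-2|&\le2(\cosh(\delta x)-1)+n\delta^2\\&\le2(\delta/v)^2\cosh(vx)\\&\le e^{1/8}(\delta/v)^2\big(\Lambda(v)+\Lambda(-v)\big).\end{aligned}$$
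Multiply by $2^i|W_l|$, take $\mathbf E_0$ and use (10). This gives $|D_{i,l}|\le19C2^{l-i}$.

- **A fixed offset $o=l-i$.** By (9), $\Lambda(\pm\delta)\le e^{n\delta^2}\Lambda(\pm2\delta)^{1/2}$, and $n\delta^2=4^o$. The Cauchy–Schwarz inequality and (10) give
$$\mathbf E_{\pm\delta}|W_l|\le e^{4^o}\big(\mathbf E_0|W_l|\cdot\mathbf E_{\pm2\delta}|W_l|\big)^{1/2}\le e^{4^o}2^{-l}\sqrt{2Cc_l}.$$
Since $c_l\to0$, it follows that $D_{i,i+o}\to0$ as $i\to\infty$.

Set $D_{i,l}=0$ for $l<0$. The first two bounds give $|D_{i,i+o}|\le19C2^{-|o|}$, which is summable over $o\in\mathbb Z$. By the third bound and dominated convergence, $\sum_lD_{i,l}\to0$. This contradicts (11). ∎

## References

- Antos, A., & Kontoyiannis, I. (2001). Convergence properties of functional estimates for discrete distributions. *Random Structures & Algorithms*, 19.
- Aznag, A., Bowers, R., Cummings, R., Hartline, J., vonAllmen, M., & Waggoner, B. (2026). Sample complexity of peer prediction. arXiv:2608.16838.
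- Bai, Q., Agarwal, M., & Aggarwal, V. (2021). Joint optimization of concave scalarized multi-objective reinforcement learning with policy gradient based algorithm. arXiv:2105.14125.
- Bellemare, M., et al. (2017). The Cramér distance as a solution to biased Wasserstein gradients. arXiv:1705.10743.
- Bińkowski, M., Sutherland, D., Arbel, M., & Gretton, A. (2018). Demystifying MMD GANs. *ICLR*.
- Chizat, L., Roussillon, P., Léger, F., Vialard, F.-X., & Peyré, G. (2020). Faster Wasserstein distance estimation with the Sinkhorn divergence. *NeurIPS*.
- Dembo, A., & Peres, Y. (1994). A topological criterion for hypothesis testing. *Annals of Statistics*, 22.
- Donoho, D. (1988). One-sided inference about functionals of a density. *Annals of Statistics*, 16.
- Fournier, N., & Guillin, A. (2015). On the rate of convergence in Wasserstein distance of the empirical measure. *Probability Theory and Related Fields*, 162.
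- Frongillo, R., Kimpara, D., & Waggoner, B. (2022). Proper losses for discrete generative models. arXiv:2211.03761.
- Giles, M. (2008). Multilevel Monte Carlo path simulation. *Operations Research*, 56.
- Halmos, P. (1946). The theory of unbiased estimation. *Annals of Mathematical Statistics*, 17.
- Hirano, K., & Porter, J. (2012). Impossibility results for nondifferentiable functionals. *Econometrica*, 80.
- Jacob, P., & Thiery, A. (2015). On nonnegative unbiased estimators. *Annals of Statistics*, 43.
- Keane, M., & O'Brien, G. (1994). A Bernoulli factory. *ACM Transactions on Modeling and Computer Simulation*, 4.
- Lepski, O., Nemirovski, A., & Spokoiny, V. (1999). On estimation of the $L_r$ norm of a regression function. *Probability Theory and Related Fields*, 113.
- McAllester, D., & Stratos, K. (2020). Formal limitations on the measurement of mutual information. *AISTATS*.
- McLeish, D. (2011). A general method for debiasing a Monte Carlo estimator. *Monte Carlo Methods and Applications*, 17.
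- Montgomery-Smith, S., & Schürmann, T. (2014). Unbiased estimators for entropy and class number. arXiv preprint.
- Nacu, Ş., & Peres, Y. (2005). Fast simulation of new coins from old. *Annals of Applied Probability*, 15.
- Niles-Weed, J., & Rigollet, P. (2022). Estimation of Wasserstein distances in the spiked transport model. *Bernoulli*, 28.
- Paes Leme, R., & Schneider, J. (2022). Multiparameter Bernoulli factories. arXiv:2202.07216.
- Paninski, L. (2003). Estimation of entropy and mutual information. *Neural Computation*, 15.
- Parthasarathy, K. (1967). *Probability Measures on Metric Spaces*. Academic Press.
- Pichler, G., Piantanida, P., & Koliander, G. (2020). On the estimation of information measures of continuous distributions. arXiv:2002.02851.
- Polyanskiy, Y., & Wu, Y. (2025). *Information Theory: From Coding to Learning*. Cambridge University Press.
- Rhee, C.-H., & Glynn, P. (2015). Unbiased estimation with square root convergence for SDE models. *Operations Research*, 63.
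- Rychlik, T. (1990). Unbiased nonparametric estimation of the derivative of the mean. *Statistics & Probability Letters*, 10.
- Sierpiński, W. (1921). Sur les fonctions développables en séries absolument convergentes de fonctions continues. *Fundamenta Mathematicae*, 2.
- Villani, C. (2009). *Optimal Transport: Old and New*. Springer.
- von Bahr, B., & Esseen, C.-G. (1965). Inequalities for the $r$th absolute moment of a sum of random variables, $1\le r\le2$. *Annals of Mathematical Statistics*, 36.
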